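# Near-Optimal Piecewise-Deterministic Monte Carlo for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian bouncy particle sampler follows the exact flow of a Gaussian reference and corrects for the likelihood by bouncing. We determine the cost of this correction when the prior on $\mathbb R^d$ is Gaussian and the negative log-likelihood is convex and Lipschitz. Cost means evaluations of the value and a subgradient. No smoothness is assumed, and the Lipschitz constant enters only through logarithms. After a set-up of $\tilde O(d^2)$ evaluations, a version of the sampler with one extra coordinate produces each effective sample with $\tilde O(1+D)$ evaluations, where $D\le d$ is the effective number of parameters. The same construction estimates the marginal likelihood to relative error $\epsilon$ with $\tilde O(d^2/\epsilon^2)$ evaluations in total. In the worst case, no algorithm improves the cost per effective sample, or the integration cost, by more than logarithmic factors. These lower bounds hold when the sample size is at most $\exp(cD^{1/3})$ and when $d/\epsilon\le\exp(cd^{1/3})$, respectively. A derivative-free variant computes the volume of a convex body, given inner and outer balls, with $\tilde O(d^3/\epsilon^2)$ membership queries.

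*Keywords:* bouncy particle sampler; effective number of parameters; Hamiltonian dynamics; log-concavity; normalizing constant; query complexity.

## 1 Introduction

Piecewise-deterministic samplers, such as the bouncy particle sampler (BPS) [2], move along a deterministic flow and change velocity at random event times. Vanetti, Bouchard-Côté, Deligiannidis and Doucet [1] identified two obstacles to their use: linear flows ignore the target, and simulating event times requires model-specific work. Among their proposals is the Hamiltonian BPS, which follows the flow of a Gaussian reference and bounces only on the remainder of the potential. It was developed further as the Boomerang sampler [3]. The experiments in [1] suggest that it does best when there are many latent variables and few observations.

Existing theory does not say how far this advantage extends. For smooth strongly log-concave targets with condition number $\kappa$, convergence rates [4, 5] and generic thinning schemes [7] are available. A proximal version of the BPS needs $\tilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start [8], and $d^{o(1)}$ evaluations give constant accuracy when $\kappa\le2$ [9]. These bounds do not cover likelihoods with kinks or very steep walls. For general log-concave targets, the best bounds we know use function values only. They are $\tilde O(d^2)$ per sample after rounding and $\tilde O(d^{3.5}+d^3/\epsilon^2)$ for integration [10, 11].

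We prove three things about this general setting.

First, we run the Hamiltonian BPS on the epigraph of the negative log-likelihood, with an exponential wall. Its event rate is controlled by the effective number of parameters $D$. It decorrelates in polylogarithmic time, and convexity gives a generic way to simulate its events.

Second, the cost of this process grows only linearly with the length of the directions that its mass matrix misses. This allows the mass matrix to be learned from a cold start in $\tilde O(d^2)$ evaluations. It also lowers the exponent $3.5$ to $3$ for volume computation.

Third, we prove matching lower bounds for the cost per effective sample and for integration with subgradients. Gaussian lower bounds [13] cannot give a cost per sample, because a Gaussian is learned after $d+1$ gradients. For integration, earlier lower bounds include nearly $d^2$ membership queries [14] and, for smooth potentials, nearly $d/\epsilon^2$ gradient queries [15].

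Several ingredients are borrowed. Epigraph liftings appear in [10], Gaussian cooling in [12], and iterative rounding in [11]. Our mixing proof uses the test functions of the hypocoercivity literature [4–6]. Thinning by convexity appears in [24], and gradients from membership queries in [25]. The hard instances are random polytopes in the spirit of [16, 17].

Section 2 states the results. Section 3 describes the process and its simulation, Section 4 the learning of the mass matrix, and Section 5 the hard instances. Proofs are in the appendices.

## 2 Setting and main results

Let $\gamma=\mathcal N(0,I_d)$; any Gaussian prior reduces to this by an affine map. Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, with $G\ge1$ known. Set
$$Z=\int e^{-f}\,d\gamma,\qquad \pi(dx)=Z^{-1}e^{-f(x)}\gamma(dx),\qquad D=\operatorname{tr}(I-\operatorname{Cov}\pi).$$
The Brascamp–Lieb inequality gives $\operatorname{Cov}\pi\preceq I$, so $0\le D\le d$. For linear Gaussian models, $D$ is MacKay's effective number of parameters [26].

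An *evaluation* at $x$ returns $f(x)$ and a subgradient. We assume exact real arithmetic and count only evaluations. Throughout, $\epsilon\in(0,1/2)$, the letters $c,C$ denote universal constants, and $\tilde O$ hides a universal power of $\log(dGM/\epsilon)$. We take $M=1$ when no sample size is specified.

A random probability measure $\hat\pi$ has *effective size $M$ with tolerance $\epsilon$* if
$$\mathbb E\big(\hat\pi(\varphi)-\pi(\varphi)\big)^2\le \frac{\operatorname{Var}_\pi\varphi}{M}+\epsilon\qquad\text{for all measurable }\varphi:\mathbb R^d\to[0,1].\tag{1}$$

**Theorem 1.** There is an algorithm which, given $d,G,M,\epsilon$, makes on average $\tilde O(d^2+M(1+D))$ evaluations and returns $M$ points. Each has law within $\epsilon$ of $\pi$ in total variation, and their empirical measure satisfies (1).

**Theorem 2.** There is an algorithm which, given $d,G,\epsilon$, makes on average $\tilde O(d^2/\epsilon^2)$ evaluations and estimates $\log Z$ within $\epsilon$ with probability at least $3/4$.

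**Theorem 3.** Take $G=d$.

(a) Let $k\le d$ be an integer and $C\le M\le\exp(ck^{1/3})$. Any algorithm that achieves (1) with $\epsilon=M^{-2}$ for every $f$ with $D\le k$ makes, for some such $f$, at least $cMk/\log^2M$ evaluations on average.

(b) Let $d/\epsilon\le\exp(cd^{1/3})$. Any algorithm with the accuracy of Theorem 2 makes, for some $f$, at least $cd^2/(\epsilon^2\log^4(d/\epsilon))$ evaluations on average.

**Theorem 4.** The accuracy of Theorem 2 can be achieved with $\tilde O(d^3/\epsilon^2)$ values of $f$ on average and no subgradients. If a convex body $K$ satisfies $B(0,1)\subset K\subset B(0,R)$, then $\log\operatorname{vol}K$ can be estimated within $\epsilon$, with probability at least $3/4$, using $d^3\epsilon^{-2}\operatorname{polylog}(dR/\epsilon)$ membership queries on average.

*Remark.* Suppose the data are drawn from the model. By the law of total variance, $\mathbb ED$ is the expected squared norm of the posterior mean. That squared norm is at most $2\,\mathrm{KL}(\pi\|\gamma)$, so $\mathbb ED$ is at most twice the mutual information between parameter and data.

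*Remark.* Multiplying a log-concave density with second moment at most $R^2$ by $e^{-\epsilon^2|x|^2/2R^2}$ changes its law and its integral by $O(\epsilon^2)$. The upper bounds therefore apply, with $D\le d$ and logarithmic dependence on $R$, to every log-concave density with Lipschitz potential.

## 3 Hamiltonian BPS with an exponential wall

Put $L=\lceil C\log(dGM/\epsilon)\rceil$ with $C$ large, and $\ell=L^3$. We use the following terms.

- A quantity is *moderate* if it is at most $e^{O(L)}$, and *negligible* if it is at most $e^{-c\ell}$. The product of the two is negligible.
- A law is *warm* for $\nu$ if it is within negligible total variation of a law bounded by $10\nu$.
- Points $X_1,\dots,X_k$ form a *quasi-sample* from $\nu$ if $|\mathbb E\prod_i\varphi_i(X_i)-\prod_i\nu(\varphi_i)|$ is negligible, uniformly over measurable $\varphi_i$ bounded by 1.

We write $|w|_A=(w^{\mathsf T}Aw)^{1/2}$.

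### 3.1 Sufficient conditions for fast decorrelation

Let $\mu\propto e^{-V-W}$ be a probability density on $\mathbb R^n$, $n=d+1$. Let $A$ be positive definite and $\rho=\mu\otimes\mathcal N(0,A)$.

The process follows the flow $\Phi_r(z,v)=(z_r,v_r)$ of $\dot z=v$, $\dot v=-A\nabla V(z)$. At rate $\lambda(z,v)=\langle\nabla W(z),v\rangle_+$ it bounces:
$$v\leftarrow v-2\frac{\langle\nabla W,v\rangle}{|\nabla W|_A^2}A\nabla W .$$
At rate $\lambda_{\rm ref}$ it redraws $v\sim\mathcal N(0,A)$. This is the Hamiltonian BPS of [1, Section 2.4] with mass matrix $A^{-1}$.

**(A1)** Conditions on $V$, $W$ and $A$

1. $V$ is a convex polynomial of degree at most two, $W=e^g$ with $g$ convex, and $\mu(e^{W/2})\le4$.
2. $\operatorname{Cov}\mu\preceq s^2A$ and $\mu(|\nabla W|_A)\le\Lambda$, for known $s,\Lambda\ge1$.
3. The quantities $s$, $\Lambda$, $\|A^{\pm1}\|$, $\mu(|z|)$, $\sup|\nabla g|/(1+|z|)$ and the coefficients of $V$ are moderate.

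**Proposition 5.** Assume (A1). Then the process is non-explosive and preserves $\rho$. Set $C_P=Cs^2\log n$, $\lambda_{\rm ref}=(\ell/C_P)^{1/2}$ and $T=64(\ell C_P)^{1/2}$. From a warm start, record the position after every $\ell$ independent exponential times of mean $T$. Any moderate number of records is a quasi-sample from $\mu$.

The key property of the wall is $\nabla^2W\succeq\nabla W\nabla W^{\mathsf T}/W$. It lets the curvature of the target absorb the noise created by bounces.

To sample a density $\nu\propto e^{-V_0(x)-F(x)}$, we take
$$z=(x,u),\qquad V(z)=V_0(x)+u,\qquad W(z)=e^{F(x)-u}.\tag{2}$$
Under $\mu$, the variable $x$ has law $\nu$, and $W$ is an independent standard exponential variable. In particular, warm starts for $\nu$ lift to warm starts for $\rho$.

### 3.2 Simulation of event times

We certify bounds on $\lambda$ by a test, applied to a state and a dyadic length $\tau\in[\tau_-,\tau_+]$. Let $\mathcal F_\tau$ be the set of states $\zeta$ such that $\Phi_r\zeta$ fails the test at length $\tau$ for some $|r|\le\tau$.

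**(A2)** Conditions on the test

1. It uses $O(1)$ evaluations. If $\zeta$ passes, then $\lambda(\Phi_r\zeta)\le2\ell/\tau$ for $0\le r\le\tau$.
2. $\rho(\mathcal F_\tau)=\tilde O(\Lambda\tau)$ for every $\tau$, and $1/\tau_+=\tilde O(\Lambda)$.
3. $1/\tau_-$ is moderate and $\rho(\mathcal F_{\tau_-})$ is negligible.

> **Algorithm 1. One step of the simulation**
> 1. Find the largest $\tau$ at which the current state passes. Abort if there is none.
> 2. Follow the flow, propose bounces at rate $2\ell/\tau$, and accept each with probability $\lambda\tau/(2\ell)$.
> 3. End the step at the first accepted bounce, refreshment or record, or after time $\tau$.

**Proposition 6.** Assume (A1), (A2) and an initial law at most $10\rho$. Algorithm 1 simulates the process exactly until it aborts. Over a moderate number of records, it aborts with negligible probability. Each record costs $\tilde O(s\Lambda)$ evaluations on average.

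### 3.3 Two choices of flow

The first choice is $V_0=0$, which gives parabolic trajectories. We use it for the set-up and for integration.

**Proposition 7.** Let $\nu\propto e^{-U}$ with $U$ convex. Suppose that $\operatorname{Cov}\nu\preceq Cs^2A_0$ with $s\ge1$, and that $\nu(|\nabla U|_{A_0})\le Cd$. Take $F=U$ in (2) and $A=\operatorname{diag}(A_0,d^2)$, and assume (A1.3). From a warm start, each point of a quasi-sample from $\nu$ costs $\tilde O(ds)$ evaluations.

The second choice is $V_0=|x|^2/2$ and $F=f$, so that the flow accounts for the prior. Call estimates of a mean $m$ and covariance $\Sigma$ *accurate* if
$$|\hat m-m|_{\Sigma^{-1}}\le1/8,\qquad 0.9\,\Sigma\preceq\hat\Sigma\preceq1.1\,\Sigma .$$

**Proposition 8.** For this choice, suppose we have accurate estimates for $\mu$, a number $\hat D$ with $|\hat D-D|\le1$, and an independent point whose law is within negligible distance of $\pi$. Then the output of Theorem 1 can be produced with $\tilde O(M(1+D))$ evaluations.

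## 4 Learning the mass matrix

Warm starts come from Gaussian cooling [12], driven by the parabolic flow.

**Proposition 9.** Let $\nu\propto e^{-U}$ with $U$ convex. Suppose that $U\le\min U+12d$ on the unit ball and that $\nu(|x|^2)\le R^2$, where $R\ge1$. Suppose also that $R$ and $\sup|\nabla U|/(1+|x|)$ are moderate.

(a) A warm start for $\nu$ costs $\tilde O(d^{3/2}+dR)$ evaluations.

(b) If $R\le C\sqrt d$, then $\tilde O(d^2/\epsilon^2)$ evaluations estimate $\log\int e^{-U}$ within $\epsilon$ with probability at least $0.9$.

Now let $\pi_\beta\propto\exp\{-\beta(f+|x|^2/2)\}$. We double $\beta$ at each stage, so there are only $O(\log 2G)$ stages. Consecutive targets may be almost mutually singular. However, in coordinates adapted to the old target, the $j$th largest standard deviation of the new one is $\tilde O(d/j)$. Hence only $\tilde O(d/s)$ directions are longer than $s$. They can be found with $\tilde O(d/s)$ points, each costing $\tilde O(ds)$.

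> **Algorithm 2. From $\pi_{\beta/2}$ to $\pi_\beta$**
> 1. Given accurate estimates for $\pi_{\beta/2}$, choose coordinates with $\hat m=0$ and $\hat\Sigma=100I$. Let $R$ be a power of two of size $Cd\sqrt{\log n}$, and set $A_R=I$.
> 2. For $s=R/2,R/4,\dots,1$, draw $\tilde O(R/s)$ points from $\pi_\beta$ by Proposition 7 with matrix $A_{2s}$. Set $A_s=I+S/s^2$, where $S$ is their sample covariance.
> 3. Draw $\tilde O(d)$ points with matrix $A_1$. Return their mean and covariance.
>
> Each batch uses a fresh warm start from Proposition 9.

**Proposition 10.** Algorithm 2 makes $\tilde O(d^2)$ evaluations on average. Its estimates for $\pi_\beta$ are accurate except with probability $O(Le^{-L})$.

## 5 Hard instances

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^k$. Fix $r\ge2$ with $k\ge Cr^6$, and set
$$p=\mathbb P(|\mathcal N(0,1)|>r),\qquad m=\frac{k}{32r^4p}.$$
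For a finite set $\mathcal P$ of unit vectors, define
$$q(x)=\max_{\theta\in\mathcal P}|\langle\theta,x\rangle|,\qquad f(x)=k\,(q(x)-r)_+ ,\tag{3}$$
with $q=0$ if $\mathcal P$ is empty. We take $\mathcal P$ to be a Poisson process with intensity between $m\sigma$ and $2m\sigma$.

An evaluation reveals at most one new point of $\mathcal P$. A typical posterior draw, in contrast, certifies that a region of intensity of order $mp$ contains no point. Appendix C turns this comparison into Theorem 3.

## 6 Discussion

For convex Lipschitz negative log-likelihoods, the two aims of [1] can be met together: the flow exploits the prior, and the events are simulated generically. The resulting cost per effective sample is optimal in the worst case up to logarithms.

There are limitations. We count evaluations, and the algorithms also need dense linear algebra. The logarithmic powers have not been optimized, and we report no experiments. The points in Theorem 1 are decorrelated in the sense of (1); we do not claim joint closeness to an independent sample in total variation.

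We do not know whether the $d^2$ set-up is necessary for sampling when $D$ is of order $d$. For integration from function values alone, a gap remains between $d^2$ and $d^3$.

## Appendix A. Proofs for the process

We use the following facts about a log-concave law $\nu=e^{-U}$ on $\mathbb R^j$ with covariance $\Sigma$.

**(F1)** For a seminorm $\|\cdot\|$ and $t\ge1$, $\nu(\|x\|>Ct\,\nu(\|x\|))\le e^{-t}$ (Borell's lemma [20]).

**(F2)** The Poincaré constant is at most $C\log(j+1)\|\Sigma\|$. The maximum of the density, multiplied by $(\det\Sigma)^{1/2}$, lies between $c^j$ and $(C\log(j+1))^{j/2}$ [18, 20].

**(F3)** A half-space at $\Sigma^{-1}$-distance $t$ from the mean has mass at least $1/e-t$ [19]. Hence a closed convex set of mass at least $0.9$ contains the $\Sigma^{-1}$-ball of radius $1/4$ about the mean.

**(F4)** $\nu(e^{(U-\min U)/2})\le2^j$. Indeed, if $\min U=U(0)=0$, then $U(x/2)\le U(x)/2$. In particular $\nu(U\le\min U+6j)\ge0.9$.

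**(F5)** If $\nu\le e\nu'$ with $\nu'$ log-concave, then $\operatorname{Cov}\nu'\preceq C\Sigma$, and the means are within $\Sigma^{-1}$-distance $C$. The first claim is (F2) for one-dimensional marginals. The second then follows from Cauchy–Schwarz.

### Proof of Proposition 5

Change coordinates so that $A=I$.

*Invariance.* Bounces preserve $|v|$, so $|z|+|v|$ grows at most exponentially between refreshments. Since $\lambda$ is locally bounded, there is no explosion.

Refreshment preserves $\rho$, so omit it for now, and put $\mathcal S(z,v)=(z,-v)$. A path $(\zeta_r)_{r\le t}$ started from $\rho$, with bounces at times $t_1<\dots<t_k$, has density
$$\rho(\zeta_0)\prod_i\lambda(\zeta_{t_i-})\exp\Big(-\int_0^t\lambda(\zeta_r)\,dr\Big)$$
in $(\zeta_0,t_1,\dots,t_k)$. For fixed bounce times, each map $\zeta_0\mapsto\zeta_r$ preserves Lebesgue measure. So, for almost every path, $W$ is differentiable at the bounces and at almost all times.

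The energy $V+|v|^2/2$ is conserved. Also $\lambda-\lambda\circ\mathcal S=dW/dr$ and $\lambda(\zeta_{t_i-})=\lambda(\mathcal S\zeta_{t_i})$. The density therefore equals that of the reversed path $(\mathcal S\zeta_{t-r})_{r\le t}$. Hence $\zeta_t\sim\rho$.

*Contraction.* Norms are in $L^2(\rho)$. Let $\mathcal L$ be the generator, let $\Pi$ average over $v$, and write $h^\perp=h-\Pi h$. Running for one exponential time gives the Markov operator $\mathcal R=(1-T\mathcal L)^{-1}$.

Take $h_0$ with $\rho(h_0)=0$ and $|h_0|\le1$, and put $h=\mathcal R^*h_0$. Then $|h|\le1$, $\|h\|\le\|h_0\|$ and $h-h_0=T\mathcal L^*h$. The process without refreshment generates a contraction semigroup, so
$$T\lambda_{\rm ref}\|h^\perp\|^2\le\langle h,h_0-h\rangle\le\tfrac14\|h_0\|^2,\qquad\text{that is,}\qquad\|h^\perp\|\le\frac{\|h_0\|}{16\sqrt\ell}.\tag{4}$$

Let $\mathcal D=\Delta-\langle\nabla(V+W),\nabla\rangle$, and take $\varphi\in C_c^\infty(\mathbb R^n)$ with $\|\mathcal D\varphi\|=1$. Bochner's identity, the inequality $\nabla^2W\succeq\nabla W\nabla W^{\mathsf T}/W$ and (F2) give
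$$\|\nabla^2\varphi\|^2+\mu\big(\langle\nabla W,\nabla\varphi\rangle^2/W\big)\le1,\qquad\|\nabla\varphi\|^2\le C_P .$$
For nonsmooth $g$, the first inequality follows by mollification.

Put $\phi=\langle v,\nabla\varphi\rangle$ and $\mathbf n=\nabla W/|\nabla W|$. By Dynkin's formula, $\phi$ is in the domain of $\mathcal L$, and
$$\mathcal L\phi=\mathcal D\varphi+(v^{\mathsf T}\nabla^2\varphi\,v-\Delta\varphi)-(2\langle v,\mathbf n\rangle_+^2-1)\langle\nabla W,\nabla\varphi\rangle-\lambda_{\rm ref}\phi .\tag{5}$$
The last three terms have mean zero in $v$. The variance of $v^{\mathsf T}\nabla^2\varphi\,v$ in $v$ is twice the squared Frobenius norm of $\nabla^2\varphi$, and that of $2\langle v,\mathbf n\rangle_+^2$ is 5. Pairing (5) with $h$ gives
$$|\langle\Pi h,\mathcal D\varphi\rangle|\le\frac{2\sqrt{C_P}}{T}\|h_0\|+(\sqrt2+\sqrt\ell)\|h^\perp\|+\sqrt5\,\|\sqrt W h^\perp\| .$$
By (A1.1), $\|\sqrt Wh^\perp\|^2\le\ell\|h^\perp\|^2+Ce^{-\ell/2}$.

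The functions $\mathcal D\varphi$ are dense among centred functions in $L^2(\mu)$. Indeed, a function $w$ orthogonal to all of them is locally $H^1$ by elliptic regularity. It then satisfies $\mu(\chi^2|\nabla w|^2)\le4\mu(w^2|\nabla\chi|^2)$ for every cutoff $\chi$, so it is constant.

Taking the supremum over $\varphi$ and using (4),
$$\|h\|\le\tfrac1{32}\|h_0\|+6\sqrt\ell\,\|h^\perp\|+Ce^{-\ell/4}\le\tfrac12\|h_0\|+Ce^{-\ell/4}.$$
Thus $P=\mathcal R^\ell$ satisfies $\|P^*h-\rho(h)\|\le Ce^{-\ell/4}\|h\|_\infty$ for every bounded $h$.

Finally, let $h_0\le10$ be the initial density and set $h_i=\varphi_iP^*h_{i-1}$. Then $|h_i|\le10$, and $\rho(h_k)$ is the expectation of $\prod_i\varphi_i$ at the records. Each difference $\rho(h_i)-\mu(\varphi_i)\rho(h_{i-1})$ is negligible. Summing them proves the claim. ∎

### Proof of Proposition 6

Exactness follows from (A2.1) and Poisson thinning. For the bounds we may assume stationarity, at the price of a factor 10.

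Consider a time interval of length $t$. Each step costs $O(\ell)$ evaluations on average. At most $t(\Lambda+\lambda_{\rm ref})$ steps end in a bounce or refreshment on average, and at most $t/\tau_+$ have length $\tau_+$.

A complete step of length $\tau<\tau_+$ begins with a failed test at $2\tau$, so it lies entirely in $\mathcal F_{2\tau}$. The expected number of such steps is at most $t\rho(\mathcal F_{2\tau})/\tau=\tilde O(t\Lambda)$. There are $O(L)$ values of $\tau$, and a record takes time $\tilde O(s)$ on average. This gives the cost.

If the algorithm aborts, look back to the latest time that is either an event or a multiple of $\tau_-$. The state just after that time lies in $\mathcal F_{\tau_-}$. States just after events have intensity $(\lambda\circ\mathcal S+\lambda_{\rm ref})\rho$. The probability of aborting is therefore at most
$$(1+t/\tau_-)\rho(\mathcal F_{\tau_-})+t(\|\lambda\|+\lambda_{\rm ref})\rho(\mathcal F_{\tau_-})^{1/2}.$$
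This is negligible, since $\|\lambda\|$ is moderate by (A1) and (F1). ∎

### An exit estimate

**Lemma 11.** Under (A1), $\rho\big(\sup_{|r|\le\tau}W(z_r)>\ell/2\big)\le4\Lambda\tau+Ce^{-\ell/4}$.

*Proof.* Consider the stationary process without refreshment. If $W$ rises by at least 1 along the flow during $[0,\tau]$, a bounce occurs with probability at least $1-1/e$. The expected number of bounces is at most $\Lambda\tau$. So such a rise has probability at most $2\Lambda\tau$. Negative times are symmetric, and $\mu(W>\ell/2-1)\le Ce^{-\ell/4}$. ∎

### Proof of Proposition 7

By (F4), $\operatorname{Var}_\mu u\le Cd^2$, so $\operatorname{Cov}\mu\preceq Cs^2A$. Since $W$ is independent of $x$ and has mean one, $\mu(|\nabla W|_A)\le\nu(|\nabla U|_{A_0})+d$. Thus (A1) holds with $\Lambda=Cd$.

Along the flow, $x_r$ is affine and $u_r$ is concave, so $r\mapsto W(z_r)$ is convex. We use the test
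$$W(z_{2\tau})\le\ell,$$
with $\tau_+=1$. If it passes, convexity bounds the slope of $W(z_r)$ on $[0,\tau]$ by $\ell/\tau$. This is (A2.1), and Lemma 11 gives (A2.2).

Outside a negligible event, $W(z)\le\ell/8$ and $|z|+|v|$ is moderate. By (A1.3), we can choose a moderate $1/\tau_-$ so that $g$ changes by at most 1 between $z$ and every point tested in the definition of $\mathcal F_{\tau_-}$. This gives (A2.3). Propositions 5 and 6 now apply. ∎

### Proof of Proposition 8

*Step 1: the event rate.* Let $\bar z$ and $\Sigma$ be the mean and covariance of $\mu$. By (F3), $W\le3$ on the $\Sigma^{-1}$-ball of radius $1/4$ about $\bar z$. Convexity gives
$$\tfrac14|\nabla W(z)|_\Sigma\le\langle\nabla W(z),z-\bar z\rangle+3 .\tag{6}$$
Integration by parts gives
$$\mu\langle\nabla W,z-\bar z\rangle=d+1-\mu\langle\nabla V,z-\bar z\rangle=D+1 .$$
Hence $\mu(|\nabla W|_\Sigma)\le4(D+4)$.

*Step 2: coordinates.* Put the origin at the estimated mean and make $\hat\Sigma=I$. The Hessian $H$ of $V$ then has one zero eigenvalue. Its other eigenvalues are within factors $0.9$ and $1.1$ of those of $\operatorname{Cov}\pi$. So at most $3D+1$ eigenvalues are below $1/2$.

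Rescale the remaining eigendirections so that their eigenvalues become 1, and take $A=I$ in these coordinates. Put $N=2\hat D+7$, $a=\nabla V(0)$ and $E=I-H$. Then:

- $0.8\,\Sigma\preceq I\preceq2.2\,\Sigma$, and $W\le3$ on $B(0,1/12)$;
- $0\preceq H\preceq I$ and $\operatorname{rank}E\le3D+1$;
- $\mu\langle\nabla W,z\rangle\le D+1+(D+4)/2\le N-2$;
- $|a|\le CN$, because $a=-\mu(\nabla W)-H\bar z$.

*Step 3: moving the wall outwards.* Tangent lines can hit walls that the curved flow never reaches, so we leave a margin. For $t\in[1,2]$ let
$$W_t(z)=tW(z/t),\qquad\mu_t=e^{-V-W_t-\psi(t)},$$
where $\psi$ normalizes. Under $\mu_t$, the variable $W_t$ has the $\mathrm{Gamma}(t)$ law, so (A1.1) holds.

The function $W_t(z)$ is jointly convex in $(t,z)$, so $\psi$ is concave by Prékopa's theorem. Differentiation gives
$$t\psi'(t)=\mu_t\langle\nabla W_t,z\rangle-t .$$
Thus $\psi'(t)\le\psi'(1)\le N-3$. Arguing as in (6), we get $\mu_t(|\nabla W_t|)\le CN$.

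For $t'\le t$, convexity also gives $W_t\le W_{t'}+(t-t')W(0)\le W_{t'}+3(t-t')$. Hence
$$\mu_{t'}\le e^{N(t-t')}\mu_t,\qquad\|\mu_t-\mu_{t'}\|_{\rm TV}\le N(t-t').\tag{7}$$

Fix $t=1+1/N$, and run the process with wall $W_t$. Since $\mu\le e\mu_t$, the given point provides a warm start. By (F5), $\mu_t$ has bounded mean and covariance. So (A1) holds with $s=C$ and $\Lambda=CN$; the size conditions are checked at the start of Appendix B.

*Step 4: the test.* Let $K=\{W\le\ell\}$. Its gauge satisfies $\|y\|_K\le12|y|$. Define
$$b(z,v)=|Ez|+|Ev|+2|a| .$$
The flow solves $\ddot z=-Hz-a$, and $E$ commutes with $H$. Solving it explicitly shows that, for $|r|\le1$,
$$|Ez_r-a|\le b(z,v),\qquad b(z_r,v_r)\le2b(z,v).$$
By (F1), $b\le B/2$ outside a negligible event, where $B=CN\ell$.

Let $\tau_+$ be the largest dyadic number at most $(100BN)^{-1/2}$. The test is
$$b(z,v)\le B,\qquad z\in(t-18B\tau^2)K,\qquad z+3\tau v\in(t-18B\tau^2)K .$$
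It costs two evaluations.

Suppose $b(z,v)\le B$. Since $\ddot z+z=Ez-a$, we have for $0\le r\le1$
$$z_r=z\cos r+v\sin r+e_r,\qquad|e_r|\le Br^2/2,\quad|\dot e_r|\le Br .$$
For $r\le\tau$ this gives $z_r+\tau v_r=\alpha(z+\alpha'v)+e_r+\tau\dot e_r$, where
$$\alpha=\cos r-\tau\sin r\in(0,1],\qquad\alpha'=\tan(r+\arctan\tau)\in[0,3\tau].$$
If the test passes, then $z_r+\tau v_r\in tK$. Convexity of $W_t$ yields
$$\tau\lambda(z_r,v_r)\le W_t(z_r+\tau v_r)\le2\ell,$$
which is (A2.1).

Conversely, for $r=\arctan3\tau$ we have $z+3\tau v=(1+9\tau^2)^{1/2}(z_r-e_r)$, so
$$\|z+3\tau v\|_K\le(1+5\tau^2)(\|z_r\|_K+54B\tau^2).$$
Put $t'=t-100B\tau^2\ge1$. The test therefore passes whenever $b\le B$ and the flow stays in $t'K$ for time $3\tau$.

So, outside a negligible event, $\mathcal F_\tau$ implies $\sup_{|r|\le4\tau}W_{t'}(z_r)>\ell$. Apply (7), and then Lemma 11 to the wall $W_{t'}$. Up to a negligible term,
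$$\rho(\mathcal F_\tau)\le100NB\tau^2+CN\tau=\tilde O(N\tau).$$
This is (A2.2). Condition (A2.3) follows as in Proposition 7. Each record thus costs $\tilde O(N)$ evaluations.

*Step 5: returning to $\pi$.* Accept a record with probability $\exp\{W_t-W-3(t-1)\}\le1$. For an exact draw from $\mu_t$, this succeeds with probability at least $1/e$ and produces a draw from $\mu$.

Divide the records into $M$ blocks of length $\ell$. Let $X_i$ be the $x$-component of the first accepted record in block $i$, or $0$ if there is none. For $\varphi,\varphi'$ bounded by 1 and $i\ne j$, both $\mathbb E\varphi(X_i)$ and $\mathbb E[\varphi(X_i)\varphi'(X_j)]$ are sums of $O(\ell^2)$ expectations of products over records. By the quasi-sample property, they differ negligibly from $\pi(\varphi)$ and $\pi(\varphi)\pi(\varphi')$. Expanding the square gives (1). ∎

## Appendix B. Proofs of the upper bounds

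Subtract $f(0)$ from $f$, and apply the same normalization to all potentials. For $\beta\le1$, integration by parts shows that the standard deviation $\varsigma$ of any unit linear functional under $\pi_\beta$ satisfies $1\le\beta G\varsigma+\beta\varsigma^2$. Thus $1/(G+1)\le\varsigma\le\beta^{-1/2}$. The mean has norm at most $G$.

In the lift (2), $u-F(x)$ is independent of $x$ and has constant variance. All values of $1/\beta$, and all scales used below and their reciprocals, are moderate. So (A1.3) holds in every application.

The cost bounds below refer to runs with accurate inputs and starts bounded by $10\rho$. Other runs are handled in the proof of Theorems 1 and 2.

**Lemma 12.** Let $Y$ be a centred log-concave vector of dimension at most $n$, with $\operatorname{Cov}Y\preceq I$ and $\mathbb E|Y|^2\le k$, where $1\le k\le n$. For a quasi-sample of size $CkL^3$, the sample mean and covariance are within $1/16$ of their true values, in Euclidean and operator norm, except with probability $e^{-L}$.

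*Proof.* Replace $(1,Y)$ by zero when $|Y|>C\sqrt k\,L$. By (F1), this changes the second-moment matrix by at most $e^{-L}$, and it affects some sample point with probability at most $e^{-2L}$.

Let $\mathcal E$ be the error of the empirical second-moment matrix of the truncated vectors. For independent points, integrating the matrix Bernstein inequality [21] gives $\mathbb E\operatorname{tr}\mathcal E^{2L}\le100^{-2L}$.

This trace expands into $e^{O(L^2)}$ products of functions of single points, each product bounded by $e^{O(L^2)}$. For a quasi-sample, its expectation therefore changes by at most $e^{O(L^2)-cL^3}$. Markov's inequality gives $\|\mathcal E\|\le1/20$ except with probability $2\cdot5^{-2L}$. The mean and the second moment are blocks of this matrix, and the claim follows. ∎

### Proof of Proposition 9

Let $\nu_s\propto e^{-U-|x|^2/2s^2}$, with normalizing constant $Z_s$. Convexity and the bound on the unit ball give $|\nabla U(x)|\le\langle\nabla U(x),x\rangle+12d$. Integrating by parts,
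$$\nu_s(|\nabla U|)+\nu_s(|x|^2)/s^2\le13d,\qquad0<s\le\infty .\tag{8}$$
The Gaussian factor decreases with $|x|$, so $\nu_s(|x|^2)\le R_s^2:=\min(13ds^2,R^2)$. Also $\operatorname{Cov}\nu_s\preceq\min(s,R)^2I$.

Apply Proposition 7 with $A_0=\min(s,1)^2I$. Each point from $\nu_s$ costs $\tilde O(d\bar s)$, where $\bar s=\max(1,\min(s,R))$.

*The schedule.* Start at $s_0=\epsilon/(Cd^2\ell)$. We have $U-U(0)\ge-12d|x|$ everywhere, and $U-U(0)\le12d|x|$ on the unit ball. So $\mathcal N(0,s_0^2I)$ is warm for $\nu_{s_0}$, and $(2\pi s_0^2)^{d/2}e^{-U(0)}$ approximates $Z_{s_0}$ within a factor $e^{\epsilon/10}$.

Pass from $s$ to $s'$ by
$$\frac1{s'^2}=\frac{1-\eta}{s^2},\qquad\eta=\frac{c}{\ell w_s},\qquad w_s=1+R_s/s .$$
There are $\tilde O(w_s)$ phases per doubling of $s$. Stop when $s\ge3R/\epsilon$. By Jensen's inequality, $Z_s\le Z_\infty\le e^{\epsilon/10}Z_s$ at that point, and $\nu_s\le2\nu$.

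Write $|x|=\bar r+sY$ with $\bar r=\nu_s(|x|)$. Strong log-concavity gives $\nu_s(|Y|>y)\le2e^{-y^2/2}$. The density of $\nu_{s'}$ relative to $\nu_s$ is proportional to $e^\xi$, where
$$\xi=\frac{\eta(|x|^2-\bar r^2)}{2s^2},\qquad|\xi|\le\frac{c(|Y|+Y^2)}{\ell}.$$
Thus $\nu_s(e^{2\xi})\le2$, and $|\xi|\le1$ outside a negligible event. So $\nu_s$ is warm for $\nu_{s'}$.

*(a)* Take one record per phase. Each doubling costs $\tilde O(w_sd\bar s)=\tilde O(d^{3/2}+dR)$.

*(b)* In each phase, estimate $Z_{s'}/Z_s=\nu_s(e^{\eta|x|^2/2s^2})$ by an average over $k_s=\tilde O(w_s/\epsilon^2)$ points. Choose the logarithmic factor so that $\sum1/k_s\le c\epsilon^2$ over all phases. Give each phase an independent warm start, at total cost $\tilde O(\sqrt d\cdot d^{3/2})$.

Outside a negligible event, the averages are unchanged by clipping $\xi$ to $[-1,1]$. The clipped averages are independent, with negligible relative bias and relative variance $O(1/k_s)$. By Chebyshev's inequality, their product is correct within a factor $e^{\epsilon/2}$ with probability at least $0.95$.

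Each doubling costs $\tilde O(w_s^2d\bar s/\epsilon^2)$. When $R\le C\sqrt d$, we have $w_s^2\bar s\le Cd$. ∎

### Proof of Proposition 10

Write $\nu=\pi_\beta\propto e^{-U}$ and $\nu'=\pi_{\beta/2}$, in the coordinates of Step 1. The law $\nu'$ has bounded mean and covariance. By (F3), (F4) and accuracy, $U\le\min U+12d$ on the unit ball. By (F4) applied to $\nu$,
$$\nu\le2^d\nu' .$$

*The spectrum.* Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of $\Sigma=\operatorname{Cov}\nu$. Project both laws onto the first $j$ eigenvectors, obtaining $\nu_j$ and $\nu_j'=e^{-\psi}$.

Let $K=\{\psi\le\min\psi+5d\}$. By (F4), $\nu_j(K^c)\le4^de^{-5d/2}\le1/2$. By convexity, $K$ lies in a dilate by the factor $5d/j$ of $\{\psi\le\min\psi+j\}$. The latter set has volume at most $e^{j+\min\psi}$, which is at most $C^j$ by (F2). Applying (F2) to $\nu_j$,
$$\tfrac12\le\nu_j(K)\le(Cd/j)^j\,(C\log n)^{j/2}\,\sigma_j^{-j}.$$
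Hence $\sigma_j\le Cd\sqrt{\log n}/j$.

By (F1) and $\nu\le2^d\nu'$, the mean of $\nu$ has norm at most $Cd$. With a large enough constant in $R$, we conclude that
$$\sigma_j\le R/j,\qquad\nu(|x|^2)\le R^2 .\tag{9}$$
By Proposition 9, each warm start costs $\tilde O(d^2)$.

*The loop.* We show by induction that $A_s$ is within a factor 2 of $I+\Sigma/s^2$. This holds for $s=R$ by (9). Suppose it holds for $2s$.

Then $\Sigma\preceq8s^2A_{2s}$. By (8), $\nu(|\nabla U|)\le13d$. The same argument, centred at the mean of $\nu$ and using (F3) and (F4), gives $\nu(|\nabla U|_\Sigma)\le Cd$. So $\nu(|\nabla U|_{A_{2s}})\le Cd$, and each point costs $\tilde O(ds)$ by Proposition 7.

For $X\sim\nu$, the vector $Y=(\Sigma+s^2I)^{-1/2}(X-\mathbb EX)$ has covariance at most $I$. By (9),
$$\mathbb E|Y|^2\le\sum_j\min\Big(1,\frac{R^2}{j^2s^2}\Big)\le\frac{2R}{s}.$$
By Lemma 12, $\tilde O(R/s)$ points determine $\Sigma+s^2I$ within a factor 2. This completes the induction, at cost $\tilde O(dR)=\tilde O(d^2)$ per value of $s$.

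With the matrix $A_1$, each point costs $\tilde O(d)$. Lemma 12 applied to $\Sigma^{-1/2}(X-\mathbb EX)$ gives accurate estimates. ∎

### Proof of Theorems 1 and 2

Let $\beta_0$ be the largest power of two with $\sqrt{\beta_0}\,G\le1/20$. After rescaling, $\pi_{\beta_0}$ is proportional to $e^{-f_0}\gamma$ with $|\nabla f_0|\le1/20$. Its mean is $-\mathbb E\nabla f_0$ and its covariance is $I-\operatorname{Cov}(\nabla f_0,X)$. So the estimates $(0,I/\beta_0)$ are accurate for $\pi_{\beta_0}$.

Apply Algorithm 2 until $\beta=1$. This gives accurate estimates for $\pi$ at cost $\tilde O(d^2)$. In coordinates with $\hat m=0$ and $\hat\Sigma=100I$, Proposition 9 applies to $\pi$ with $R=C\sqrt d$. Part (b) gives Theorem 2.

For Theorem 1, draw a quasi-sample of size $CdL^3$ from $\pi$, at cost $\tilde O(d^2)$. Lift it by (2), with $F=f$ and independent exponential variables. Lemma 12 gives accurate estimates for $\mu$.

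Let $\hat D$ be $d$ minus the trace of the sample covariance of the $x$-components. By strong log-concavity, $|X-\mathbb EX|^2$ has subexponential deviations of order $\sqrt d$. The moment argument of Lemma 12, applied to its average, gives $|\hat D-D|\le1$ except with probability $O(e^{-L})$. Now draw one fresh point and apply Proposition 8.

Altogether, some estimate or warm start fails, or some run aborts, with probability at most $L^{O(1)}e^{-L}$. To control the cost on that event, halt either algorithm after $e^{L/2}$ evaluations, with arbitrary output. Failures then add $O(1)$ to the expected cost. By Markov's inequality, halting has probability at most $\epsilon/100$. ∎

### Proof of Theorem 4

The algorithm of Theorem 2 uses only the parabolic flow. We show that it can be run from values of $f$ with error at most $e^{-10\ell}$.

*Adding noise.* We use the doubly stochastic construction of [1, Section 2.2.3]. In coordinates with $A=I$, give each proposed bounce a mark $\omega\sim\mathcal N(0,I)$. Use
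$$w_\omega=W\,(\nabla g+e^{-\ell}\omega)$$
in place of $\nabla W$, both in the rate and in the reflection.

Since $\mathbb Ew_\omega=\nabla W$, the reversal argument of Proposition 5 applies to marked paths, and $\rho$ remains invariant. In (5), the factor $2\langle v,\mathbf n\rangle_+^2$ is replaced by its average over the normals $w_\omega/|w_\omega|$. This average still has mean 1 and variance at most 5.

There is one additional term in (5), bounded by $Ce^{-\ell}\sqrt n\,W|v|^2|\nabla\varphi|$. Its pairing with a bounded $h$ is negligible. The mean bounce rate also changes negligibly, as does the total intensity exceeding the thinning bound. So Propositions 5–7 continue to hold up to negligible errors.

*Finite differences.* Put $h=e^{-4\ell}$. By convexity, the error of the $i$th forward difference of $f$ lies between $0$ and $\partial_if(x+he_i)-\partial_if(x)$. Under any of our targets $\nu\propto e^{-U}$, its mean is at most
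$$G\,\|\nu-\nu(\cdot-he_i)\|_{L^1}\le Gh\,\nu(|\partial_iU|).$$
Proposals occur at a moderate rate. So the expected sum of all gradient errors, including those caused by inexact values, is a moderate multiple of $e^{-4\ell}$.

Two normal laws with covariance $e^{-2\ell}I$ and means at distance $\delta$ are within $e^\ell\delta$ in total variation. The computed and ideal noisy gradients can therefore be coupled to agree throughout the run, except with negligible probability.

Errors in values change the acceptance probabilities and the initial law of $u$ negligibly. Use the computed tests in both runs. A pass implies $W\le3\ell/2$ and a failure implies $W>\ell/2$, which suffices for the proof of Proposition 7. Each evaluation is thus replaced by $d+1$ values, proving the first claim.

*Volume.* Put $\varsigma=R/\epsilon$, $\Gamma=d/\epsilon$ and $f(x)=\Gamma(\|\varsigma x\|_K-1)_+$. This function is convex and $\Gamma\varsigma$-Lipschitz. With $S$ a standard exponential variable,
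$$e^{-\epsilon^2/2}\le\frac{(2\pi\varsigma^2)^{d/2}Z}{\operatorname{vol}K}\le\mathbb E(1+S/\Gamma)^d\le\frac1{1-\epsilon}.$$
Bisection computes $f$ within $e^{-10\ell}$, at any point of moderate norm, with $O(\ell)$ membership queries. Other points are requested with negligible probability, and we abort if that happens. Dividing $\epsilon$ by a constant finishes the proof. ∎

## Appendix C. Proof of the lower bounds

Let $f$ be given by (3), depending only on the first $k$ coordinates. Then $D\le k$, $f$ is $d$-Lipschitz, and we may work in $\mathbb R^k$. Define
$$\Omega=\{x:|x|\ge\sqrt k\,(1-r^{-2}),\ q(x)\le r+1/r\},\qquad\Omega_\theta=\{x\in\Omega:|\langle\theta,x\rangle|>r+2/r\}.$$
Let $\Delta_\theta\ge0$ be the decrease in $\log Z$ when $\theta$ is added to $\mathcal P$.

**Lemma 13.** We always have $\pi(\Omega_\theta)\le p$ and $\pi(\Omega_\theta)/2\le\Delta_\theta\le2p$. If $|\mathcal P|\le4m$, then $\int\pi(\Omega_\theta)\,\sigma(d\theta)\ge c_0p$ for a universal $c_0>0$.

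*Proof.* Šidák's inequality [22] states that $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$ for a symmetric convex set $K$ and a symmetric slab $S$. Applied to the level sets of $f$, it gives $\pi(|\langle\theta,x\rangle|\le r)\ge1-p$. Adding $\theta$ leaves $f$ unchanged on this slab, and raises it by at least $k/r\ge1$ on $\Omega_\theta$. This proves the first assertions.

If $|\mathcal P|\le4m$, then $Z\ge e^{-8mp}=e^{-k/4r^4}$. The $\gamma$-probability that $|x|$ is below $\sqrt k(1-r^{-2})$ is at most $e^{-k/2r^4}$, and likewise for being above $\sqrt k(1+r^{-2})$. Hence
$$\pi(\Omega^c)\le Z^{-1}\big(e^{-k/2r^4}+e^{-k/r}\big)\le1/2 .$$
Write $\theta=\xi/|\xi|$ with $\xi\sim\gamma$. For each $x\in\Omega$,
$$\sigma(\theta:x\in\Omega_\theta)\ge\mathbb P(|\xi_1|>r+C/r)-e^{-k/2r^4}\ge cp,$$
because $k\ge Cr^6$. Integrating over $x$ completes the proof. ∎

*What an evaluation reveals.* Let $\mathcal P$ have intensity $m'\sigma$, with $m\le m'\le2m$. By Markov's inequality, $|\mathcal P|\le4m$ with probability at least $1/2$.

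Answer an evaluation at $x\ne0$ by exploring the sphere in decreasing order of $|\langle\theta,x\rangle|$, until a point of $\mathcal P$, new or already known, is reached. This determines $f(x)$ and a subgradient. Almost surely it discovers at most one new point.

Given everything explored so far, the rest of $\mathcal P$ is still Poisson. Let $J$ be the number of points discovered by an algorithm, $a$ the $\sigma$-measure explored, and $Q$ its expected number of evaluations. Optional stopping gives
$$m'\,\mathbb Ea=\mathbb EJ\le Q .\tag{10}$$
The likelihood of the whole exploration depends on $m'$ only through the factor $m'^Je^{-m'a}$.

### Proof of Theorem 3(a)

Take $m'=m$, and choose $r$ so that $p=20/(c_0M)$. Then $r^2\asymp\log M$, and the assumptions on $M$ ensure that $r\ge2$ and $k\ge Cr^6$.

After the algorithm ends, draw $M$ independent points from $\hat\pi$ and evaluate $f$ at them. If one lies in $\Omega_\theta$, then $\theta$ belongs to the explored region.

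Fix $\mathcal P$ with $|\mathcal P|\le4m$. By Lemma 13, the directions with $\pi(\Omega_\theta)\ge c_0p/2=10/M$ have measure at least $c_0/2$. For such a direction, (1) and Chebyshev's inequality give
$$\mathbb P\big(\hat\pi(\Omega_\theta)<\pi(\Omega_\theta)/2\big)\le\tfrac4{10}+\tfrac4{100}.$$
So $\theta$ is explored with probability at least $0.56-e^{-5}\ge1/2$.

Averaging over $\mathcal P$ gives $\mathbb Ea\ge c_0/8$. By (10),
$$Q+M\ge c_0m/8\ge cMk/\log^2M .$$
Under our assumptions $k/\log^2M$ exceeds a large constant, so the term $M$ can be absorbed. Some realization of $\mathcal P$ attains at least this average cost. ∎

### Proof of Theorem 3(b)

Take $k=d$ and $p=c\epsilon^2/d$, so that $r^2\asymp\log(d/\epsilon)$. We use two standard facts about Poisson processes, the perturbation formula and the Poincaré inequality [23]:
$$\frac{\partial}{\partial m'}\mathbb E\log Z=-\int\mathbb E\Delta_\theta\,\sigma(d\theta),\qquad\operatorname{Var}\log Z\le m'\int\mathbb E\Delta_\theta^2\,\sigma(d\theta).$$
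By Lemma 13, the derivative is at most $-c_0p/4$ on $[m,2m]$. The variance is at most $8mp^2\le\epsilon^2/100$.

Set $\delta=20\epsilon/(c_0mp)\le1$. The means of $\log Z$ at intensities $m$ and $(1+\delta)m$ differ by at least $5\epsilon$. In either case, the algorithm's estimate is within $2\epsilon$ of the corresponding mean with probability at least $0.74$. The two laws of the exploration, including the algorithm's own randomness, are therefore at total variation distance at least $0.48$.

By (10), their relative entropy is
$$\mathbb E\big[\delta ma-J\log(1+\delta)\big]=\big(\delta-\log(1+\delta)\big)\,\mathbb EJ\le\delta^2Q/2 .$$
Pinsker's inequality gives
$$Q\ge\frac{c}{\delta^2}\ge\frac{c\,d^2}{\epsilon^2\log^4(d/\epsilon)} .\qquad∎$$

## References

[1] P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.

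[2] A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. *JASA*, 2018. The process is due to E. Peters and G. de With, *Phys. Rev. E*, 2012.

[3] J. Bierkens, S. Grazzi, K. Kamatani, G. Roberts. The Boomerang sampler. arXiv:2006.13777.

[4] C. Andrieu, A. Durmus, N. Nüsken, J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.*, 2021.

[5] J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 2022.

[6] A. Eberle, F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041. See also their Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary, 2024.

[7] J. Lu, Y. Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.

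[8] F. Chen, S. Chewi, J. Lu, M. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

[9] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

[10] Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462.

[11] H. Jia, A. Laddha, Y. T. Lee, S. Vempala. Reducing isotropy and volume to KLS. *STOC*, 2021; revised 2024.

[12] B. Cousins, S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 2018.

[13] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[14] L. Rademacher, S. Vempala. Dispersion of mass and the complexity of randomized geometric algorithms. *Adv. Math.*, 2008.

[15] R. Ge, H. Lee, J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.

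[16] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *GAFA Seminar Notes*, 2003.

[17] R. Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, 2011.

[18] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[20] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[23] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

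[24] M. Sutton, P. Fearnhead. Concave-convex PDMP-based sampling. *J. Comput. Graph. Statist.*, 2023.

[25] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[26] D. MacKay. Bayesian interpolation. *Neural Comput.*, 1992.
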